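# A Class of Bandit Problems with Strategic Arms Yielding Myopic Optimal Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a geometrically discounted bandit problem with denumerably many independent, a priori identical arms. Each arm knows its type, wants to be played, can make unverifiable claims, and can costlessly manipulate its observed performance, though not its expected reward. For finitely many types and outcomes, and arbitrary compact convex sets of full-support manipulations, we show that the best payoff available from any mechanism is attained in an equilibrium without commitment. With two types, the principal in this equilibrium can be taken to be myopic. With two types and finitely many arms, myopic play is an equilibrium if the manipulation sets are submodular. Finally, for unmanipulated exponential-family rewards and a class of priors, an optimal mechanism sorts the types into pairs and solves a two-type problem for each pair. For Gaussian rewards, this class contains every sufficiently steeply decreasing continuous positive density on a compact interval.

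Keywords: **bandit problems, strategic arms, myopic strategies, mechanism design, commitment, random walks**

## 1. Introduction

We study bandit problems in which the arms are agents, such as officeholders or fund managers, who know their own quality and wish to be employed. They may lie about their quality. They may also alter the distribution of their performance, for instance by gambling when dismissal is near. We ask how a principal who cannot pay them should choose among them.

For passive arms of two types, Banks and Sundaram (1990) showed that it is optimal always to play an arm with the highest current expected reward. With strategic arms the Dynamic Allocation Index (DAI) of Gittins and Jones (1974) no longer applies, since what is observed depends on the rule in use. The principal also has new instruments: she can solicit claims, commit herself, and make one arm's fate depend on another's record. Nevertheless, with denumerably many arms, the best payoff from all such mechanisms is attained in a simple retention game without commitment (Theorem 1). With two types it is attained by myopic play (Theorem 2). With finitely many arms, myopic play remains an equilibrium under a submodularity condition (Theorem 3).

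Two-type problems can also arise endogenously. For a class of priors on an exponential family, and without manipulation, the following mechanism is optimal (Theorem 4). Each arm promises a standard of performance and, if hired, is kept as long as its average reward exceeds its promise. Each claim is made by one good and one bad type, and the boldest promises come from the best and the worst arms. This gives an explicit solution even with a continuum of types.

Banks and Sundaram (1992) treat denumerably many passive arms, and Banks and Sundaram (1993) construct trigger-strategy equilibria for arms that choose costly effort. Espinosa and Ray (2023) study a single retention decision about an agent who chooses the noise in his performance. Braverman et al. (2019), Feng et al. (2020) and Esmaeili et al. (2025) obtain performance bounds, rather than exact optima, for other models of strategic arms.

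That commitment can be worthless in an acceptance decision is known from Glazer and Rubinstein (2004) and Hart et al. (2017). The closest such results are those of Deb et al. (2018), on a hiring decision at a fixed date, and Hancart (2022), on menus of tests. Our zero-sum argument comes from this literature and from von Stengel and Koller (1997), and our recursion from Abreu et al. (1990). Here the test is the tenure itself, the outside option is endogenous, and the comparison is with all mechanisms involving all arms. Theorem 3 adapts an idea of Huber and Strassen (1973). Nested pairs also appear, in a static persuasion problem, in Kolotilin et al. (2025).

We do not treat costly or productive effort, and we do not claim that equilibria are unique.

Section 2 sets out the model. Section 3 constructs an optimal mechanism, and Section 4 treats myopic rules. Section 5 proves the pairing theorem, and Section 6 applies it to Gaussian rewards.

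## 2. The Problem

Periods are $t=0,1,2,\dots$, and all parties use the discount factor $\delta\in(0,1)$. The types of the arms $i=1,2,\dots$ are drawn independently from $\{1,\dots,K\}$ according to a prior $\pi$ with full support. Each arm knows only its own type.

One arm is played per period. If its type is $k$, it privately chooses a distribution $f\in P_k$ on a finite set $Y$. An outcome $y$ is drawn from $f$ and is seen by the principal and the arm. The *technology* $P_k$ is any nonempty compact convex set of strictly positive distributions on $Y$.

The play is worth $\Gamma_k$ to the principal in expectation, whichever $f$ is chosen. The outcome is all that she learns from it. Thus, if she observes her reward, it is a function of $y$ with mean $\Gamma_k$ under every $f\in P_k$.

Each arm maximizes its *tenure* $E\sum_t\delta^tI_t$, where $I_t$ indicates that it is played in period $t$. An arm's *record* consists of the messages it has sent and received, the dates of its plays, and its outcomes. Since technologies are convex, we may take its behavior to depend only on its type and record. The principal maximizes the *worth* $W$, which is $(1-\delta)$ times her expected discounted reward.

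A *mechanism* is any rule, fixed in advance, for exchanging messages with the arms and selecting one arm in each period. It may randomize, conceal or reveal information, and recall arms. Messages lie in standard Borel spaces, and arms interact only through the mechanism. We evaluate a mechanism at any Bayesian Nash equilibrium among the arms.

Let $u^i_k$ be the equilibrium tenure of arm $i$ when its type is $k$. Then $\sum_i\pi\cdot u^i=1/(1-\delta)$, so for every number $\lambda$,

$$W-\lambda=(1-\delta)\sum_i\sum_k\pi_k(\Gamma_k-\lambda)u^i_k. \tag{2.1}$$

In the *retention game* there is no commitment. In each period the principal either plays the incumbent or dismisses it for good. When there is no incumbent, she interviews fresh arms one by one, at no cost in time. Each makes a claim and is either hired or rejected for good. Before any play she may make a non-binding announcement. If she rejects arms forever, she receives $\min_k\Gamma_k$ per period.

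Equilibrium here means perfect Bayesian equilibrium. Strategies are optimal after every history, and beliefs about an arm respond only to its own claims and outcomes, by Bayes' rule where possible.

## 3. Existence of an optimal mechanism

We first construct a set of tenure vectors for a single arm. Suppose an arm is played once, and type $k$ receives the continuation tenure $w_k(y)$ after outcome $y$. The best tenure available to type $k$ is then

$$B(w)_k=1+\delta\max_{f\in P_k}\sum_yf(y)w_k(y). \tag{3.1}$$

Put $C_0=[0,1/(1-\delta)]^K$, and let $C_{n+1}$ be the convex hull of $\{0\}\cup B(C_n^Y)$. These compact convex sets decrease. By compactness and Carathéodory's theorem, their intersection $C$ satisfies

$$C=\operatorname{conv}\big(\{0\}\cup B(C^Y)\big). \tag{3.2}$$

For $a\in\mathbb R^K$ define

$$Q(a)=\max_{w\in C^Y}a\cdot B(w),\qquad V(a)=\max_{u\in C}a\cdot u=\max\{0,Q(a)\}.$$

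A *menu* is a list $(u^1,\dots,u^K)$ of members of $C$. Write $\bar u$ for its coordinatewise maximum, and set

$$\lambda^*=\max\Big\{\frac{\sum_k\pi_k\Gamma_k\bar u_k}{\sum_k\pi_k\bar u_k}:\ \text{menus with }\bar u\ne0\Big\}. \tag{3.3}$$

The maximum exists. Indeed, by (3.2), $u^j=\alpha_jv^j$ with $\alpha_j\in[0,1]$, $v^j\in C$ and $v^j\ge(1,\dots,1)$. Dividing the menu by $\max_j\alpha_j$ leaves the ratio unchanged. We may therefore restrict attention to the compact set of menus with $\bar u\ge(1,\dots,1)$.

**Theorem 1.** *In the model of Section 2, no equilibrium of any mechanism has worth above $\lambda^*$, and the retention game has an equilibrium of worth $\lambda^*$.*

The idea is that types with $\Gamma_k>\lambda^*$ share the principal's interest in lengthening their tenure, while types with $\Gamma_k<\lambda^*$ have exactly the opposite interest to hers. The problem is therefore a zero-sum game between two teams. Lemma 1 extracts an equilibrium from its saddle points, and Lemmata 2 and 3 give the upper bound. We write $a\circ f(z)$ for the vector $(a_kf_k(z))_k$.

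**Lemma 1.** *Let $M_1,\dots,M_K$ be nonempty compact convex sets of distributions on a finite set $Z$, and let $a\in\mathbb R^K$. Suppose $w$ maximizes*

$$J(w)=\sum_ka_k\max_{f\in M_k}\sum_zf(z)w_k(z)$$

*over $C^Z$. Then there are $f_k\in M_k$ such that*

*(i) for every $k$, $f_k$ maximizes $\sum_zf(z)w_k(z)$ over $M_k$; and*

*(ii) for every $z$, $(a\circ f(z))\cdot w(z)=V(a\circ f(z))$.*

*Proof.* For each $k$ with $a_k\ge0$, fix an $f_k$ satisfying (i). Consider the zero-sum game with payoff $\sum_z(a\circ f(z))\cdot w'(z)$, in which the maximizer chooses $w'\in C^Z$ and the minimizer chooses the remaining $f_k$. Any $w'$ guarantees at most $J(w')$, while $w$ guarantees $J(w)$. So $w$ is a maximin strategy.

The game is bilinear on compact convex sets, so the minimizer has a strategy that forms a saddle point with $w$. The minimizer's optimality gives (i) for $a_k<0$, and the maximizer's gives (ii). □

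**Lemma 2.** *Suppose $a_g\ge0\ge a_k$ for all $k\ne g$. For every $f_g\in P_g$ there are $f_k\in P_k$, $k\neq g$, such that*

$$\sum_ka_k+\delta\sum_yV(a\circ f(y))\le V(a).$$

*Proof.* By the minimax theorem, the minimum of the left side over these $f_k$ equals

$$\sum_ka_k+\delta\max_{w\in C^Y}\Big[a_g\sum_yf_g(y)w_g(y)+\sum_{k\ne g}a_k\max_{f\in P_k}\sum_yf(y)w_k(y)\Big].$$

This is at most $Q(a)\le V(a)$. □

**Lemma 3.** *Let $u$ be the tenure vector of an arm in an equilibrium of a mechanism. For each type $g$ there is a $u^g\in C$ with $u^g_g\ge u_g$ and $u^g_k\le u_k$ for all $k\ne g$.*

The proof is in the Appendix. It lets every other type copy the messages of type $g$ while manipulating as in Lemma 2.

*Proof of Theorem 1.* For a belief $p$ over types, let $a(p)_k=p_k(\Gamma_k-\lambda^*)$. By (3.3), every menu satisfies $a(\pi)\cdot\bar u\le0$.

*The bound.* Let $u$ be an arm's equilibrium tenure vector. Form a menu from the vectors $u^g$ of Lemma 3 with $\Gamma_g>\lambda^*$, filling the other places with zeros. Then $\bar u_k\ge u_k$ if $\Gamma_k>\lambda^*$, and $\bar u_k\le u_k$ otherwise. Hence $a(\pi)\cdot u\le a(\pi)\cdot\bar u\le0$, and (2.1) gives $W\le\lambda^*$.

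*Interviews.* Call $(p,u)$ a *state* if $u\in C$ and $a(p)\cdot u=V(a(p))$. Take a menu attaining (3.3), so that $a(\pi)\cdot\bar u=0$. Apply Lemma 1 to it with $a=a(\pi)$, with $Z=\{1,\dots,K\}$ as the set of claims, and with each $M_k$ the set of all distributions on $Z$. Type $k$ draws its claim from the resulting distribution.

If claim $j$ has positive probability and yields the posterior $p^j$, then $(p^j,u^j)$ is a state by (ii). Moreover, by (i) and (ii),

$$\sum_j\Pr(j)\,V(a(p^j))=a(\pi)\cdot\bar u=0.$$

Since $V\ge0$, it follows that

$$V(a(p^j))=0. \tag{3.4}$$

After a claim of probability zero, let $p^j$ be concentrated on a type with least $\Gamma_k$, and replace $u^j$ by $0$. This is also a state satisfying (3.4), and $\bar u$ is unchanged.

*Play.* In state $(p,u)$, use (3.2) to write $u$ as a finite lottery over $0$ and vectors $B(w)$. Every vector in its support attains $V(a(p))$. The principal draws from this lottery. On drawing $0$ she rejects or dismisses the arm. On drawing $B(w)$ she announces $w$ and plays the arm.

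Whenever she plays an arm at belief $p$, on or off the equilibrium path, define the *plan* as follows. It is her announcement $w$ if $w\in C^Y$ and $a(p)\cdot B(w)=Q(a(p))$. Otherwise it is some fixed $w$ with these properties. The types use the distributions $f_k$ that Lemma 1 provides for the plan, with $a=a(p)$, $Z=Y$ and $M_k=P_k$.

After outcome $y$ the belief becomes the Bayes posterior $p'$, and the vector becomes $w(y)$. As $a(p)\circ f(y)=\Pr(y)\,a(p')$, Lemma 1 shows that $(p',w(y))$ is a state and that

$$Q(a(p))=\sum_kp_k(\Gamma_k-\lambda^*)+\delta E\,V(a(p')). \tag{3.5}$$

*Incentives of the arms.* By (3.1), the bounded function $(p,u)\mapsto u_k$ solves type $k$'s Bellman equation against the principal's strategy. By Lemma 1(i), the prescribed distributions and claims are optimal.

*Incentives of the principal.* Measure her rewards net of $\lambda^*$. By (3.5) and $V=\max\{0,Q\}$, an arm at belief $p$ yields her at most $V(a(p))$ in discounted net reward. It yields exactly this under her prescribed strategy. By (3.4), each fresh arm therefore yields at most zero, and exactly zero under that strategy.

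Rejecting forever also yields at most zero. It has probability zero under her strategy, since each interview ends in a hire with the same positive probability. Her strategy is thus optimal after every history, and $W=\lambda^*$. QED

*Remark.* The bound also holds when there are only $n$ arms, and it is then nearly attained with commitment. Use the rule above, with $\bar u\ge(1,\dots,1)$, on the first $n-1$ arms, and keep the last arm forever. Each of the first $n-1$ arms multiplies the expected discount by $1-(1-\delta)\pi\cdot\bar u\le\delta$. The shortfall is therefore at most $(\lambda^*-\pi\cdot\Gamma)\delta^{n-1}$.

## 4. The optimality of myopic rules

In this Section $K=2$ and $\Gamma_1>\Gamma_2$. The principal is *myopic* if she always plays an available arm with the highest current expected reward, given her equilibrium beliefs. Define

$$R=\max\{u_1/u_2:\ u\in B(C^Y)\}.$$

By (3.2), $u_1\le Ru_2$ throughout $C$.

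**Theorem 2.** *With two types and any technologies $P_1,P_2$, the retention game has an equilibrium in which claims are ignored, the principal is myopic, and her worth is the highest available from any mechanism, namely*

$$\lambda^*=\frac{\pi_1R\,\Gamma_1+\pi_2\Gamma_2}{\pi_1R+\pi_2}. \tag{4.1}$$

*The strategies can be chosen independently of the prior $\pi$.*

*Proof.* Given a menu, let $u^j$ be the item best for type 1. Then $\bar u_1=u^j_1\le Ru^j_2\le R\bar u_2$. The ratio in (3.3) increases with $\bar u_1/\bar u_2$. It is therefore maximized by a menu that repeats a single $u\in B(C^Y)$ with $u_1=Ru_2$. This proves (4.1).

For this menu, both types may make the same uniformly random claim: conclusion (i) of Lemma 1 is trivial, and (ii) holds because $a(\pi)\cdot u=0=V(a(\pi))$. In the equilibrium of Theorem 1, the principal may then hire every arm that she interviews.

Consider an incumbent with belief $p$ and likelihood ratio $L=(p_1/p_2)/(\pi_1/\pi_2)$. By (4.1), $a(p)$ is a positive multiple of $(L,-R)$. By the definition of $R$, the number $Q(L,-R)$ has the sign of $L-1$.

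The principal's lottery is supported on maximizers. So she retains the incumbent if $L>1$ and dismisses it if $L<1$. These are exactly the cases in which its current expected reward is above and below that of a fresh arm. Finally, every step of the construction can be carried out using $(L,-R)$, which does not involve $\pi$. QED

When the technologies are singletons, Theorem 2 says that no way of eliciting the arms' knowledge improves on the rule for passive arms.

We turn to finitely many arms, for which we need the following result.

**Theorem 0** (Banks and Sundaram, 1990). *Suppose each of $n$ independent passive arms has one of two known discrete reward distributions with finite means, and discounting is geometric. Then, for any priors, a myopic strategy is optimal.*

In the *$n$-armed game*, arm $i$ is of type 1 with probability $p_i\in(0,1)$, independently across arms. The principal may play any arm in any period. Outcomes are public, and there are no messages.

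Call a technology *submodular* if it equals

$$\{f\in\mathbb R^Y:\ f(Y)=1,\ f(A)\le v(A)\text{ for all }A\subset Y\}$$

for a submodular set function $v$ with $v(\emptyset)=0$ and $v(Y)=1$. An example is an arm that privately sees a random nonempty set of outcomes and presents one of them, with $v(A)$ the probability that this set meets $A$. Subject to full support, this covers concealing bad news and reporting the best of several trials.

**Theorem 3.** *Suppose there are two types and both technologies are submodular. Then there are $f_1\in P_1$ and $f_2\in P_2$ such that, for all $n$, all priors and all $\delta$, the $n$-armed game has an equilibrium in which type $k$ always uses $f_k$ and the principal is myopic.*

**Lemma 4.** *For submodular technologies there are $f_k\in P_k$ such that, with $\ell=f_1/f_2$, we have $f_k(\ell\ge x)\ge f(\ell\ge x)$ for $k=1,2$, all $f\in P_k$ and all $x$.*

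*Proof.* Let $D(f)=\min_{f'\in P_2}\sum f\log(f/f')$. Choose $f_1$ to maximize $D$ on $P_1$, and let $f_2$ attain $D(f_1)$. The first-order condition for $f_2$ is

$$\sum f'\ell\le\sum f_2\ell=1\qquad\text{for all }f'\in P_2.$$

For $f\in P_1$, Jensen's inequality now gives $\sum f\log(f'\ell/f)\le0$ for all $f'\in P_2$. Hence

$$\sum f\log\ell\le D(f)\le D(f_1)=\sum f_1\log\ell.$$

Thus each $f_k$ maximizes over $P_k$ the expectation of a strictly increasing function of $\ell$. Such an expectation is a constant plus a positive combination of the probabilities of the nested sets $\{\ell\ge x\}$. By the greedy theorem of Edmonds (1970), for any nested family of sets some member of a submodular technology attains $v$ on all of them. So $f_k$ must attain $v$ on each of these sets. □

*Proof of Theorem 3.* Take $f_1,f_2$ from Lemma 4. An arm's posterior odds are its prior odds times the product of $\ell(y)$ over its outcomes. Rank the arms by these odds, breaking ties by label, and let the principal play the highest-ranked arm.

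If $f_1\ne f_2$, the outcomes can be relabeled as distinct numbers with means $\Gamma_1$ and $\Gamma_2$. Her strategy is then optimal after every history by Theorem 0. If $f_1=f_2$, she learns nothing and optimality is immediate.

Fix a history, an arm $i$, the types, and the sequences of future outcomes of the other arms. Let $\mu$ be the lowest rank held by arm $i$ after $0,1,\dots,m$ further plays. Before its $(m+1)$-st further play, every other arm is played exactly until its rank is first below $\mu$. So raising the values $\ell(y)$ of arm $i$'s outcomes cannot delay any of its plays. This also applies to the outcome of a play already assigned to it off the equilibrium path.

By Lemma 4 and a quantile coupling, the successive values of $\ell$ under any strategy of arm $i$ can be placed below independent draws from its prescribed distribution. That distribution is therefore optimal, whatever the other arms' types. QED

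Theorem 3 asserts equilibrium only. We do not claim that it is optimal among mechanisms for finitely many arms.

## 5. The optimality of pairing

We return to denumerably many arms and allow a continuum of types. Arms can make claims but cannot manipulate. Type $\theta$ generates observed rewards with distribution

$$F_\theta(dy)=e^{\theta y-\kappa(\theta)}H(dy).$$

Here $H$ is a nondegenerate probability measure, and $\theta$ lies in a compact interval in the interior of the natural parameter space. Thus $\Gamma_\theta=\kappa'(\theta)$. Mechanisms and the retention game are as before, with optimality required of $\pi$-almost every type.

The *rule with standard $c$* plays an arm once and then keeps it while its average reward $\bar Y_n$ exceeds $c$. By the Sparre Andersen identity (Feller 1971, Section XII.7), the resulting tenure $A_\theta(c)$ satisfies

$$\log A_\theta(c)=\sum_{n\ge1}\frac{\delta^n}{n}\Pr\nolimits_\theta(\bar Y_n>c). \tag{5.1}$$

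For types $b<g$ put

$$c(b,g)=\frac{\kappa(g)-\kappa(b)}{g-b},\qquad R(b,g)=\frac{A_g(c(b,g))}{A_b(c(b,g))}.$$

The likelihood ratio of $g$ to $b$ is $L_n=\exp[n(g-b)(\bar Y_n-c(b,g))]$. So the rule with standard $c(b,g)$ is the myopic rule for this pair of types.

Call $\pi$ *paired at level $\lambda$* if it is a mixture $\int\pi^z\,\nu(dz)$, over a Borel set $Z\subset\mathbb R$, of priors $\pi^z$ with two-point supports $b(z)<g(z)$, such that:

(P1) $\pi^z(g)(\Gamma_g-\lambda)R(b,g)=\pi^z(b)(\lambda-\Gamma_b)$, where $b=b(z)$ and $g=g(z)$;

(P2) $b(z)$ is nonincreasing and $c(z)=c(b(z),g(z))$ is nondecreasing.

Condition (P1) says that every pair has the value $\lambda$ in (4.1). It implies $\Gamma_b<\lambda<\Gamma_g$.

**Theorem 4.** *In the model of this Section, suppose $\pi$ is paired at level $\lambda$. Then no equilibrium of any mechanism has worth above $\lambda$, and the retention game has an equilibrium of worth $\lambda$ of the following form. After the claim $z$ the principal believes $\pi^z$, hires the arm with a probability $e(z)$ that is nondecreasing in $z$, and applies the rule with standard $c(z)$.*

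Lemma 5 shows that no mechanism separates two types better than their myopic rule. Lemma 6 shows that all pairs can be given their myopic rules at once.

**Lemma 5.** *Let $b<g$, and let $T_\theta(\tau)$ be the tenure of type $\theta$ under a stopping rule $\tau\ge1$. Then*

$$q(x)=\sup_\tau\,[xT_g(\tau)-R(b,g)T_b(\tau)]$$

*has the sign of $x-1$. Moreover, in any mechanism, $u_g\le R(b,g)u_b$ whenever type $b$ plays a best reply.*

*Proof.* First define $q$ using $R'=\sup_\tau T_g/T_b$ in place of $R(b,g)$. Since tenures lie in $[1,1/(1-\delta)]$, $q(x)$ has the sign of $x-1$. With $v=\max\{0,q\}$, the Bellman equation reads

$$q(x)=x-R'+\delta E_b\,v(xL_1).$$

It is optimal to stop as soon as $v=0$. Hence $q(1)=0$ is attained by stopping at the first $n\ge1$ with $L_n\le1$, and so $R'=R(b,g)$.

In a mechanism, let type $b$ copy the messaging strategy of type $g$, obtaining the tenure $u_b'\le u_b$. Let $X_t$ be the likelihood ratio of the arm's rewards before period $t$. Conditionally on the history up to the choice of arm in period $t$,

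$$I_t(X_t-R')+\delta E_b\,v(X_{t+1})\le v(X_t).$$

Multiplying by $\delta^t$, taking expectations and summing gives $u_g-R'u'_b\le v(1)=0$. □

**Lemma 6.** *Under (P2) there is a nondecreasing $e:Z\to(0,1]$, bounded away from zero, such that for every $z_0$ and each $\theta\in\{b(z_0),g(z_0)\}$, the product $e(z)A_\theta(c(z))$ is maximized at $z_0$.*

*Proof.* Put $\psi(\theta,s)=\theta s-\kappa(\theta)$, and let $H_n$ be the law of the average of $n$ draws from $H$. By (5.1), $\log A_\theta(c)=M_\theta((c,\infty))$, where

$$M_\theta(ds)=\sum_{n\ge1}\frac{\delta^n}{n}e^{n\psi(\theta,s)}H_n(ds).$$

Let $S$ be the union of the intervals $(c(z),c(z')]$ over $z<z'$. On this bounded set define

$$\beta(s)=\sup\{b(z):c(z)\ge s\},\qquad M(ds)=\sum_{n\ge1}\frac{\delta^n}{n}e^{n\psi(\beta(s),s)}H_n(ds).$$

Cover the type interval by $O(n)$ intervals of length $1/n$. On $S$, the function $\sup_\theta e^{n\psi(\theta,s)}$ is then bounded by a constant times a sum of $O(n)$ probability densities with respect to $H_n$. So $M$ is finite. Set $e(z)=\exp[-M(S\cap(c(z),\infty))]$. For $z<z'$,

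$$\log\frac{e(z')A_\theta(c(z'))}{e(z)A_\theta(c(z))}=(M-M_\theta)\big((c(z),c(z')]\big). \tag{5.2}$$

Fix $s\in S$ and choose $z_1$ with $c(z_1)<s$. For $z\le z_1$ we have $\kappa'(b(z))<c(z)<s$, and for $z>z_1$ we have $b(z)\le b(z_1)$. Hence $\psi(\cdot,s)$ is nondecreasing up to $\sup_zb(z)$.

Write $b_0,g_0,c_0$ for the values at $z_0$, and note that $\psi(g_0,s)-\psi(b_0,s)=(g_0-b_0)(s-c_0)$. If $s\le c_0$, then $b_0\le\beta(s)$, and so

$$\psi(g_0,s)\le\psi(b_0,s)\le\psi(\beta(s),s).$$

If $s>c_0$, then $\beta(s)\le b_0$ by (P2), and both inequalities are reversed. Thus, for $\theta\in\{b_0,g_0\}$, the measure $M-M_\theta$ is nonnegative on $S\cap(-\infty,c_0]$ and nonpositive on $S\cap(c_0,\infty)$. The claim follows from (5.2). □

*Proof of Theorem 4.* In any equilibrium of a mechanism, Lemma 5 and (P1) give $\int(\Gamma_\theta-\lambda)u_\theta\,d\pi^z\le0$ for each arm and $\nu$-almost every $z$. Integrating and using (2.1) gives $W\le\lambda$.

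In the retention game, let type $\theta$ draw its claim from the conditional law of $z$ given $\theta$ under the mixture. The posterior after claim $z$ is then $\pi^z$, and the claims are optimal by Lemma 6.

By (P1), the principal's best discounted net reward from playing on with an arm whose likelihood ratio is $x$ is a positive multiple of $q(x)$. She is therefore indifferent about hiring, and every fresh arm yields net reward zero. It is optimal to retain an arm exactly while $L_n>1$. Since $e$ is bounded away from zero, every vacancy is filled, and $W=\lambda$. QED

## 6. A Gaussian example

Let the rewards of type $\theta$ be normal with mean $\theta$ and variance one. Write $\Phi$ and $\phi$ for the standard normal distribution function and density. Then $c(b,g)=(b+g)/2$, and (5.1) gives $R(b,g)=e^{r(g-b)}$, where

$$r(d)=\sum_{n\ge1}\frac{\delta^n}{n}\big[2\Phi(d\sqrt n/2)-1\big].$$

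For $d>0$,

$$r'(d)<\alpha:=\phi(0)\sum_{n\ge1}\frac{\delta^n}{\sqrt n}.$$

**Corollary.** *Suppose the prior has a continuous positive density $h$ on $[m_0,m_1]$, and $h(\theta)e^{\alpha\theta}$ is nonincreasing. Then the prior is paired, with $c(z)$ strictly increasing, and Theorem 4 applies.*

*Proof.* Extend $h$ continuously to $\mathbb R$ by keeping $h(\theta)e^{\alpha\theta}$ constant on each side of the interval. For $b\le g$ let $\rho(b,g)=e^{r(g-b)}h(g)/h(b)$. This function is continuous, nondecreasing in $b$ and nonincreasing in $g$. It lies in $(0,1)$ when $b<g$.

For $\lambda\in[m_0,m_1]$ consider

$$x'(z)=\rho\big(\lambda-\sqrt{x(z)},\ \lambda+\sqrt z\big),\qquad x(0)=0. \tag{6.1}$$

The right side is continuous, bounded and nonincreasing in $x$. So the solution exists for all $z\ge0$, is unique, and depends continuously on $\lambda$. By the intermediate value theorem, some $\lambda\in(m_0,m_1)$ satisfies

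$$x\big((m_1-\lambda)^2\big)=(\lambda-m_0)^2. \tag{6.2}$$

For $0<z\le(m_1-\lambda)^2$ put $g(z)=\lambda+\sqrt z$ and $b(z)=\lambda-\sqrt{x(z)}$. In the variable $z$, the prior masses above and below $\lambda$ have densities $h(g)/(2\sqrt z)$ and $h(b)x'/(2\sqrt x)$. Let $\nu$ have their sum as its density, and let $\pi^z$ give $g$ and $b$ weights proportional to them. Then (6.1) is exactly (P1).

Clearly $b$ is decreasing. Also $x'$ is nonincreasing and lies in $(0,1)$, so $x\ge zx'>z(x')^2$. Therefore

$$c'(z)=\frac14\Big(\frac1{\sqrt z}-\frac{x'}{\sqrt x}\Big)>0,$$

which gives (P2). □

Equations (6.1) and (6.2) thus determine the optimal worth. Since $c(z)$ is strictly increasing, a claim may be identified with the standard it promises. Types near $\lambda$ promise the least, while the best and worst types promise the most.

Here the principal does strictly better than with passive arms, for which her optimal worth is the per-period DAI of $\pi$ (Banks and Sundaram 1992). If that index were at least $\lambda$, the stopping rule attaining it would attain $q(1)=0$ for almost every pair. After a first reward $y$ it would have to stop when $y<c(z)$ and continue when $y>c(z)$. No single rule can do so for two different standards.

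## Appendix

*Proof of Lemma 3.* Let $N=\{x:x_g\le0,\ x_k\ge0\text{ for }k\ne g\}$. We must show that $u$ belongs to the closed convex set $C+N$. By separation, it suffices to prove

$$a\cdot u\le V(a)\quad\text{whenever }a_g\ge0\ge a_k\text{ for all }k\ne g. \tag{A1}$$

Fix such an $a$, the mechanism, and the strategies of the other arms. We define vectors $a^t$, which are functions of the arm's record, together with a deviation for each type $k\ne g$. Start from $a^0=a$. Every type sends messages according to the equilibrium strategy of type $g$.

If the arm is not played in period $t$, put $a^{t+1}=a^t$. If it is played, let $f_g$ be the distribution that type $g$ uses at this record. The other types use distributions $f_k$ that minimize the left side of the inequality in Lemma 2 for $(a^t,f_g)$. These can be selected measurably, by the measurable maximum theorem. After outcome $y$, put

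$$a^{t+1}=\frac{a^t\circ f(y)}{f_g(y)}.$$

Each $a^t$ has the sign pattern in (A1).

The other arms' types are independent of this arm's type, and all its types use the same messaging rule. Hence $a^t_k$ is $a_k$ times the likelihood ratio, of type $k$ to type $g$, of the entire history up to the choice of arm in period $t$. If $u'$ is the vector of tenures under these strategies, then

$$a\cdot u'=\sum_t\delta^tE_g\Big[I_t\sum_ka^t_k\Big]. \tag{A2}$$

Conditionally on that history,

$$I_t\sum_ka^t_k+\delta E_gV(a^{t+1})\le V(a^t). \tag{A3}$$

For $I_t=1$ this follows from Lemma 2 and the positive homogeneity of $V$. For $I_t=0$ it follows from $V\ge0$.

Multiply (A3) by $\delta^t$, take expectations and sum. Using $V\ge0$ and (A2), we obtain $a\cdot u'\le V(a)$. Finally, $u'_g=u_g$, while equilibrium requires $u'_k\le u_k$ for $k\ne g$. So $a\cdot u\le a\cdot u'\le V(a)$, which is (A1). QED
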